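# Partial Hypotheses Beat Halving: Tight Bounds for On-Line Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial hypothesis labels some points of the domain and leaves the others open. Maass and Turán (1992) asked how many such hypotheses are needed to learn a $d$-dimensional halfspace, leaving a gap between a linear and a quadratic bound. We show that on the Boolean cube the answer is $\Theta(d^2/\log d)$. The upper bound follows from a general theorem: every class $\mathcal C$ of halfspaces over any subset of the cube can be learned deterministically with $O(\log|\mathcal C|/\log d+d^{2-c})$ partial hypotheses, where $c>0$ is an absolute constant. Both results extend to grids of side up to $2^{d^c}$.

**Keywords.** Formal models for learning, partial hypotheses, halfspaces, halving algorithm, convex geometry

## 1. Introduction

We determine the complexity of learning a threshold gate in the strongest of the on-line models of Maass and Turán (1992). In this model the learner assigns labels to a set of points of its choice. The environment either confirms all of them or returns one point whose label is wrong. The optimal worst-case number of queries for a concept class $\mathcal C$ is denoted by LC-PARTIAL$(\mathcal C)$.

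Let HALFSPACE$_n^d$ be the class of halfspaces over $\{1,\dots,n\}^d$. The halving algorithm learns it with $O(d^2\log n)$ arbitrary equivalence queries. This is optimal (Maass & Turán, 1994), and membership queries save at most a constant factor (Auer & Long, 1999). For partial hypotheses Maass and Turán (1992) obtained only the lower bound $\Omega(d)$, and they posed the problem of closing the gap. It turns out that neither bound is the truth.

**Theorem 1.1.** There is an absolute constant $c>0$ with the following property. If $d\ge2$, $2\le n\le 2^{d^c}$, and $\mathcal C$ is any class of halfspaces over any $X\subseteq\{1,\dots,n\}^d$, then

$$\text{LC-PARTIAL}(\mathcal C)=O\Big(\frac{\log|\mathcal C|}{\log d}+d^{2-c}\Big).$$

**Theorem 1.2.** In the same range of $n$ and $d$,

$$\text{LC-PARTIAL}(\text{HALFSPACE}_n^d)=\Theta\Big(\frac{d^2\log n}{\log d}\Big).$$

Thus on every sufficiently large class of halfspaces the learner can extract $\Omega(\log d)$ bits per query, however the counterexamples are chosen. Only queries are counted. Our algorithm is not computationally efficient, and our constant $c$ is very small.

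The model has reappeared under other names. Up to a factor of two it is equivalent to learning with arbitrary subset and superset queries (Angluin, 1988), class conditional queries (Balcan & Hanneke, 2012), or seed queries (Bressan et al., 2022). The last paper gives polynomial time algorithms for halfspaces on grids, which use at least quadratically many queries. The general characterization of query complexity by Balcázar, Castro and Guijarro (2000) loses a factor $\log|\mathcal C|$, which exceeds the gap in question. We know of no published improvement on halving for this problem.

The algorithm is modeled on a simple one for a union of chains, which trims the ends of all the chains at once. A general set of points need not contain long chains. We divide it into blocks that would be chains if we knew how the target orders the points within each block. When trimming fails, there are two possibilities. Many blocks may be ready for elimination, which happens rarely because the points are integral. Otherwise we obtain a comparison within a block, and we show that few such comparisons reveal enough of the order.

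Section 2 gives definitions and two quoted results. Section 3 proves the lower bound. Section 4 constructs the blocks and reduces Theorem 1.1 to a statement about one round of learning. Section 5 treats trimming, and Sections 6 and 7 show how comparisons are used. Section 8 completes the proof. Section 9 lists consequences and open problems.

## 2. Learning models and geometric tools

A *partial hypothesis* is a map $H:X\to\{0,1,*\}$. The reply is a point $x$ at which $H(x)\ne *$ and $H$ disagrees with the target, or "correct" if there is no such point. To *ask whether $Y$ is positive* means to propose $1$ on $Y$ and $*$ elsewhere, and similarly for negative.

The set of concepts consistent with the replies so far is denoted by $V$. A point is *live* if the concepts in $V$ disagree on it. Otherwise its label is *known*.

We write $\log$ for $\log_2$ and $P_G$ for the orthogonal projection onto $G$. An ellipsoid, possibly degenerate, is a translate of the image of the unit ball under $Q^{1/2}$, where $Q\succeq0$ is called its *shape*. Linear functionals are identified with vectors by means of the Euclidean norm in use.

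**Lemma 2.1.** (See Lovász & Vempala, 2007.) Marginals of log-concave densities are log-concave. If a real random variable $Y$ has a log-concave density and standard deviation $\varsigma$, then the density is at most $1/\varsigma$, and

$$\Pr(Y\ge \mathbf EY)\le1-1/e,\qquad \Pr(|Y-\mathbf EY|\ge z\varsigma)\le e^{1-z}.\qquad\square$$

The second result extends Pisier's theorem on regular ellipsoids to non-symmetric bodies.

**Lemma 2.2.** (Vritsiou, 2024.) There is an absolute constant $C_0$ such that every convex body $P\subset\mathbf R^m$ with barycenter $0$ has a centered ellipsoid $\mathcal E$ with the following property. For every $z\ge C_0$, the body $P$ can be covered by $\exp(C_0mz^{-1/3})$ translates of $z\mathcal E$, and its polar $P^\circ$ by equally many translates of $z\mathcal E^\circ$. □

## 3. A lower bound in terms of chains

**Proposition 3.1.** Let $\mathcal D\subseteq\mathcal C$. Suppose that the points on which $\mathcal D$ is not constant can be arranged in $r$ sequences, each of which meets every concept of $\mathcal D$ in an initial segment. Then

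$$\text{LC-PARTIAL}(\mathcal C)\ge\frac{\log|\mathcal D|}{\log(2r+1)}.$$

**Proof.** Take the target from $\mathcal D$. If a hypothesis is wrong on a point where $\mathcal D$ is constant, the environment returns the first such point. A hypothesis that is wrong within a sequence is wrong at the last point of that sequence labeled $1$ or at the first point labeled $0$. So the environment needs at most $2r+1$ different replies to any hypothesis. □

The case $r=1$ is the chain bound of Maass and Turán (1992).

**Corollary 3.2.** For all $n,d\ge2$,

$$\text{LC-PARTIAL}(\text{HALFSPACE}_n^d)\ge\frac{\lfloor d^2/4\rfloor\log n}{\log(d+1)}.$$

**Proof.** Use coordinates $0,\dots,n-1$, and let $r=\lfloor d/2\rfloor$ and $N=n^{d-r}$. Call the first $r$ coordinates $y_1,\dots,y_r$. Read the others as the base $n$ digits of a number $z<N$. For $a_1,\dots,a_r\in\{1,\dots,N\}$ consider the halfspace

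$$\sum_i(N+a_i)y_i>N+z.$$

It contains no point with $\sum y_i=0$ and all points with $\sum y_i\ge2$. For $y=e_i$ it contains the points with $z<a_i$. Apply Proposition 3.1 to these $N^r$ concepts. □

Since $\log|\text{HALFSPACE}_n^d|=O(d^2\log n)$, Theorem 1.2 follows from this corollary and Theorem 1.1.

The subclass just used shows where a factor $\log d$ can be gained. One hypothesis can exclude the lowest fraction $r^{-1/2}$ (rounded up) of the candidates for every undetermined $a_i$. A counterexample divides one range of candidates by $\sqrt r$, up to rounding. The reply "correct" can occur only $O(\sqrt r\log N)$ times. Hence $O(r+r\log N/\log r)$ queries suffice.

Parallel chains are also used by Bressan et al. (2022), following Thiessen and Gärtner (2021). The lower bound stated there for this configuration is of order $r\log N$. The algorithm above shows that for long chains it must be weakened by a factor $\log r$.

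## 4. Frames

Append a constant coordinate to the points and call the new dimension $d$. By Cramer's rule the target is $\{x:w\cdot x>0\}$ for some $w$ with $1\le|w\cdot x|\le(nd)^{O(d)}$ on $X$. Put

$$t=\lceil d^\varepsilon\rceil,\quad R=t^3,\quad B=dt^2,\quad k=dt^{-10},\quad a=t^{25},\quad\phi=t^{-16}.$$

All exponents in expressions $t^{O(1)}$ below are absolute. We fix $\varepsilon>0$ so small that each such expression is at most $d^{0.001}$ for large $d$. We take $c=\varepsilon/2$, so that $\log n\le\sqrt t$. We may assume that $d$ is large.

Let $L\subseteq X$ span a space $U$ of dimension $m$. A *frame* for $L$ consists of:

- a partition of $L$ into *blocks*;
- two Euclidean norms on $U$, with $|x|\le2^{3R}|x|'$ on $U$ and $|x|'\le\sqrt d$ on $L$;
- for each block $A$, two ellipsoids in $U$ that contain $A$, the second of them centered at $0$.

Let $Q_A$ be the shape of the first ellipsoid with respect to $|\cdot|$, and $Q'_A$ that of the second with respect to $|\cdot|'$. Let $\Delta$ and $\Delta'$ be the least Gram determinants, in the two norms, of a basis of $U$ chosen from $L$. The *weight* of a block and the *value* of the frame are

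$$\omega_A=|A|^{1/a}\exp(\operatorname{tr}Q_A+\operatorname{tr}Q'_A),\qquad \ln\sum_A\omega_A+\frac1a\ln\frac{(2^{3R}d)^{2m}}{\Delta\Delta'}.$$

Both terms of the value are nonnegative, the second by Hadamard's inequality. Frames of bounded value form a compact set, so there is a least value $\Gamma(L)$. Set $\Gamma(\emptyset)=0$.

**Lemma 4.1.** If $L'\subseteq L$, then $0\le\Gamma(L')\le\Gamma(L)=O(dR/a)$.

**Proof.** Intersect the blocks with $L'$, restrict the norms to the span of $L'$, and project the ellipsoids orthogonally onto this span. No weight increases. Extending bases from $L'$ to bases from $L$ and using Hadamard's inequality shows that the second term does not increase.

For the upper bound take a single block, and let both norms be the standard norm divided by $nd$. Balls of trace at most $1$ contain $L$, and $\Delta,\Delta'\ge(nd)^{-2m}$ by integrality. □

Write $\|v\|_L=\max_{x\in L}|v\cdot x|$. The following theorem describes one *round* of the algorithm.

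**Theorem 4.2.** Let $V_0$ and $L\neq\emptyset$ be the current sets of consistent concepts and of live points. With $O(B)$ queries the learner can reach corresponding sets $V$ and $L'$ that satisfy one of

1. $|V|\le d^{-B}|V_0|$;
2. $\Gamma(L')\le\Gamma(L)-\phi/4$;
3. $\|w\|_{L'}\le2^{-R}\|w\|_L$.

**Proof of Theorem 1.1.** The numbers of rounds of the three kinds are at most $\log|\mathcal C|/(B\log d)$, $O(dR/(a\phi))$ and $O(d\log(nd)/R)$. Multiplying by $O(B)$ gives $O(\log|\mathcal C|/\log d+d^2/\sqrt t)$. □

For the proof of Theorem 4.2 fix an optimal frame for $L$. All its traces are $O(dR/a)$, hence less than $d$. Let $\pi$ be the probability distribution on blocks proportional to $\omega_A$. The first consequence of optimality is that a large subset of a block cannot be much thinner than the block.

**Lemma 4.3.** Let $G$ be a subspace and $0<\eta\le1$. Suppose that $A'\subseteq A$, that $|A'|\ge e^{-g}|A|$, and that $P_GA'$ lies in a ball of radius $\eta$. Then

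$$\operatorname{tr}(P_GQ_A)\le g+\ln a+3\eta d.$$

If $A'=A$, the bound is $3\eta d$. In the second norm, if $|P_Gx|'\le\eta$ on $A$, then $\operatorname{tr}(P_GQ'_A)\le3\eta d$.

**Proof.** The orthogonal product of two ellipsoids with traces $\alpha$ and $\alpha'$ lies in a concentric ellipsoid with trace $(\sqrt\alpha+\sqrt{\alpha'})^2$. Apply this to the given ball and the projection of the block's ellipsoid onto $G^\perp$. We obtain an ellipsoid around $A'$ whose trace is smaller than $\operatorname{tr}Q_A$ by at least

$$\delta=\operatorname{tr}(P_GQ_A)-3\eta d.$$

If $A'=A$, optimality gives $\delta\le0$, and the same argument works in the second norm. Otherwise make $A'$ a separate block. The old block loses weight at least $\omega_Ae^{-g}/a$, and the new one has weight at most $\omega_Ae^{-\delta}$. Hence $\delta\le g+\ln a$. □

In any one direction, a fraction $d^{-2}$ of $A$ projects into an interval of radius $1/d$. Therefore

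$$Q_A\preceq tI,\qquad \operatorname{diam}A\le t.\tag{1}$$

Let $Z$ be the subspace $\{x:|x|=2^{3R}|x|'\}$. It is an eigenspace of one norm relative to the other, so $P_Z$ is orthogonal in both.

**Lemma 4.4.** We have

$$\sum_A\pi(A)Q_A\succeq(I-P_Z)/a,\qquad\sum_A\pi(A)Q'_A\succeq I/a.$$

Every functional with $\|v\|_L\le1$ satisfies $|v|'\le d^2$, $|P_Zv|\le d^22^{-3R}$ and $|v|\le d^5$.

**Proof.** Keep the ellipsoids fixed and vary the two quadratic forms. The gradients of the value are $\sum\pi(A)Q_A-I/a$ and $\sum\pi(A)Q'_A-I/a$.

The constraint $|x|'\le\sqrt d$ is slack, since the traces are less than $d$. So the second form may be increased in any direction, which gives the second inequality. For the first form, the multiplier of the constraint $|x|\le2^{3R}|x|'$ equals $I/a-\sum\pi(A)Q_A$. It is supported on $Z$ by complementary slackness, and it is at most $I/a$. Hence it is at most $P_Z/a$.

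Apply Lemma 4.3 with $A'=A$ to a line. The two inequalities then give $\|v\|_L\ge d^{-2}|v|'$ for every $v$, and $\|v\|_L\ge d^{-2}|v|$ for $v\perp Z$.

Now let $\|v\|_L\le1$. Then $|v|'\le d^2$ and $|P_Zv|\le2^{-3R}|v|'$. Finally $\|v-P_Zv\|_L\le\sqrt d\,|v|'$, so $|v-P_Zv|\le d^{4.5}$. □

## 5. Trimming the blocks

A block $A$ is *spent* for a concept $C$ if at most $e^{-2a}|A|$ live points of $A$ belong to $C$. Let

$$S=\{C\in V:\text{the blocks spent for }C\text{ have }\pi\text{-mass at most }\phi\}.$$

This set can only shrink during the round. The round is *interrupted* as soon as $|S|\le d^{-B}|V_0|$.

**Lemma 5.1.** After an interruption, $O(B)$ further queries achieve alternative 1 or 2 of Theorem 4.2.

**Proof.** Freeze $S$ and the meaning of "spent" at the interruption. Let $U_A$ initially be the set of live points of $A$. Only points known to be negative will be deleted from it. A block is *done* if $|U_A|\le e^{-a}|A|$. Some blocks will be *discarded*, and the remaining ones are *open*.

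We work in episodes. Put $B_1=B/(t\log d)$. Let $\mathcal O$ be the family of blocks open at the start of an episode. For $A\in\mathcal O$, give each point of the current $U_A$ the mass

$$\rho(x)=\frac{\pi(A)}{\pi(\mathcal O)|U_A|}.$$

The set $S_1=\{C\in V:\rho(C)\le1/(4t)\}$ only shrinks during the episode.

Repeat the following query until half of the mass of $\mathcal O$ is done, or $|S_1|$ is at most $d^{-B_1}$ times the size of $V$ at the start of the episode. Take the points of $U_A$, for $A$ still open, that belong to at most a fraction $1/t$ of $S_1$. Ask whether they are negative, and delete them if so.

By Markov's inequality these points have $\rho$-mass at least $1/4$. A counterexample divides $|S_1|$ by $t$. The reply "correct" lowers the $\pi$-average over $\mathcal O$ of

$$\max\{0,\ a+1+\ln(|U_A|/|A|)\}$$

by at least $1/4$. So there are $O(B_1+a)=O(B_1)$ repetitions.

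If half of $\mathcal O$ is done, the episode ends. Otherwise choose $d^4$ points that meet every symmetric difference of concepts having $\rho$-mass at least $1/d$. Such points exist by a union bound. Learn their labels by halving, which takes $O(d\log d)=O(B_1)$ queries because they admit only $d^{O(d)}$ labelings.

If now $V\subseteq S_1$, the episode has divided $|V|$ by $d^{B_1}$. If not, take $C\in V\setminus S_1$, and discard every open block in which $C$ contains at least a fraction $1/(8t)$ of $U_A$. Then at least a fraction $1/(8t)$ of $\mathcal O$ is done or discarded. In an open block that is spent for the target, the target contains at most a fraction $e^{-a}$ of $U_A$. Since $C$ is within $1/d$ of the target, the spent blocks discarded in this episode have mass at most $16t/d$.

After $O(t\log d)$ episodes, either alternative 1 holds or the open mass is at most $\phi/4$. Consider the latter case. If the done mass is at least $\phi/2$, alternative 2 holds, because restriction to the live points divides the weight of every done block by at least $e$. Otherwise the blocks spent for the target have mass at most $\phi/2+\phi/4+\phi/4$. This reasoning applies to every concept still in $V$. Hence $V\subseteq S$, which gives alternative 1. □

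From now on we assume that no interruption occurs. The bounds on the number of queries remain valid up to the moment when one does.

Fix a functional $v_0$ with $|v_0|\le d^6$. Divide each block into *slabs* according to the value of $\lfloor2^{3R}v_0\cdot x\rfloor$. A block has at most $2^{4R}$ slabs. A slab of $A$ is *heavy* if it has at least $e^{-3a}|A|$ points. The other slabs together have at most $e^{-2a}|A|$ points.

A *crossing* in $A$ consists of a heavy slab $J$, a known negative point $x^-\in J$, and a known positive point $x^+$ in $J$ or in a lower slab of $A$.

**Lemma 5.2.** Fix $v_0$, a family $\mathcal A_0$ of blocks, and $\kappa\ge1$. A *request* is a family $\mathcal A_1\subseteq\mathcal A_0$ with

$$\pi(\mathcal A_1)\ge\max\{t^{-14},\ \pi(\mathcal A_0)/\kappa\}.$$

The learner can answer any sequence of requests, each by a crossing in a requested block. The number of queries is $O(\kappa tR)$, plus $O(1)$ for each request, plus $O(1)$ for each factor $t$ by which $|S|$ decreases.

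**Proof.** Number the heavy slabs of each block from the top. Let $i_A(C)$ be the first of them that is not contained in $C$, or $\infty$ if there is none. For a distribution $\nu$ on $S$, let $\nu_A$ be the law of $i_A$. Let $q$ be $\pi$ conditioned on $\mathcal A_0$, and put $\gamma=2\kappa t\ln t$. With Ent denoting entropy in natural units, define

$$\Phi(S)=\max_\nu\Big(\operatorname{Ent}(\nu)+\gamma\sum_Aq(A)\operatorname{Ent}(\nu_A)\Big).$$

Then $0\le\Phi(S)-\ln|S|=O(\gamma R)$. The maximizer $\nu$ has full support. By its first order condition, the objective at any other distribution $\nu'$ on $S$ equals

$$\Phi(S)-\operatorname{KL}(\nu'\|\nu)-\gamma\sum_Aq(A)\operatorname{KL}(\nu'_A\|\nu_A).\tag{2}$$

It suffices to describe a step of at most three queries that gives a crossing or lowers $\Phi$ by $\ln t$. By (2), the latter happens whenever the surviving part of $S$ has $\nu$-mass at most $1/t$.

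Let $j_A$ be the least index with $\nu(i_A\le j_A)\ge1/t$. First ask whether all heavy slabs before $j_A$, for all $A\in\mathcal A_0$, are positive. Let $S'$ be the new value of $S$. The step ends if $\nu(S')\le1/t$, and in particular after a counterexample.

Otherwise call $A$ *safe* if the concepts of $S'$ for which it is now spent have $\nu$-mass at most $1/t$. Unsafe blocks have $\pi$-mass at most $t\phi\le\pi(\mathcal A_1)/2$. A safe block has $j_A<\infty$, since otherwise it would be spent for every concept.

Next ask whether slab $j_A$ is positive for all safe $A\in\mathcal A_1$. After "correct" we have $i_A>j_A$ in these blocks. The corresponding divergences in (2) are then at least $1/t$, so $\Phi$ drops by at least $\gamma/(2\kappa t)=\ln t$.

After a counterexample $x^-\in A$, ask whether all heavy slabs of $A$ from $j_A$ on are negative. A counterexample completes a crossing. The reply "correct" shows that $A$ was already spent after the first query. As $A$ is safe, the surviving mass is at most $1/t$. □

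The last term in Lemma 5.2, summed over all its uses in a round, is $O(B\ln d/\ln t)=O(B)$. We omit it from now on.

## 6. Cutting a blurred body

Cutting planes were applied to halfspaces by Maass and Turán (1994). We use a blurred volume, as in the work on contextual search of Liu, Paes Leme and Schneider (2021) and Gollapudi et al. (2021). Our version is the Wills functional (see Vitale, 1996). For a compact convex $K\subset\mathbf R^m$ and a scale $s>0$, let

$$W(K)=(2\pi s^2)^{-m/2}\int\exp\big(-\operatorname{dist}(y,K)^2/2s^2\big)\,dy.$$

Let $Y$ have density proportional to the integrand, which is log-concave. Define the *center* $c(K)=\mathbf EY$ and the Euclidean norm

$$\|p\|_K^2=\mathbf E(p\cdot Y)^2+s^2|p|^2.$$

**Lemma 6.1.**

a) $W$ is monotone and subadditive, and $W(K)\ge1$ if $K\neq\emptyset$. A ball of radius $\sigma$ has $\ln W\le\sigma\sqrt m/s+\sigma^2/2s^2$.

b) $W(K\cap\{v:p\cdot v\ge z\|p\|_K\})\le e^{3-z}W(K)$ for $p\ne0$. In particular, $p\cdot v\le(3+\ln W(K))\|p\|_K$ on $K$.

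c) If $u>0$, $s|p|\le u$, $p\cdot c(K)\le u$ and $\|p\|_K\ge200u$, then $W(K\cap\{v:p\cdot v\ge0\})\le0.9\,W(K)$.

d) If $s\le d^5$ and $|v|\le d^5$ on $K$, then $|c(K)|\le d^6$ and $\|p\|_K\le d^6|p|$.

**Proof.** The first assertions of a) are immediate. For a ball, $W\le\mathbf E\exp(\sigma|g|/s)$ with $g$ standard Gaussian, and Gaussian concentration gives the bound.

Suppose that a body lies in a halfspace. By reflection, at least half of its integral comes from that halfspace. Moving a point from depth at least $r$ outside the halfspace a distance $r$ toward it lowers its squared distance to the body by at least $r^2$. So such points contribute at most a fraction $e^{-r^2/2s^2}$ of the integral. The first observation and Lemma 2.1 give b). The second gives d).

For c), let $\varsigma$ be the standard deviation of $p\cdot Y$. If $\varsigma\ge40u$, Lemma 2.1 gives

$$\Pr(p\cdot Y\ge-3u)\le1-1/e+1/10<0.74.$$

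If $\varsigma<40u$, then $\mathbf E(p\cdot Y)\le-190u$, and Chebyshev's inequality gives the same bound. At least $98\%$ of the integral for the smaller body comes from $\{p\cdot y\ge-3u\}$. This proves c). □

## 7. Probing a slab

Let $\Omega$ be the set of functionals $v$ on $U$ with $\|v\|_L\le1$ that are nonnegative on the known positive points of $L$ and nonpositive on the known negative ones. It is compact and convex, it only shrinks, and it contains $w/\|w\|_L$.

Fix $\sigma\in[2^{-2R-1},d^5]$, and put

$$s=\sigma\sqrt d/k,\qquad\tau=200ts,\qquad T=\lceil d^{0.9}\rceil,\qquad b=4RT,\qquad h=d^{0.11}.$$

A ball of radius $\sigma$ then has $\ln W\le2k$. Let $K\subseteq\Omega$ be nonempty, compact and convex, and form the slabs with $v_0=c(K)$. The body $K$ stays fixed throughout this section.

**Lemma 7.1.** Suppose that a crossing in $A$ is given, together with a subspace $F$ such that $\dim F\ge k$ and $\operatorname{tr}(P_FQ_A)\ge k/(2a)$. Then the learner can obtain one of the following outcomes, in which $\Omega$ denotes the updated set.

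*Cut.* After at most two queries, a vector $p$ with $p\cdot v\ge0$ on $\Omega$, $|p|\le t$, $p\cdot v_0\le2^{-3R}$ and $\|p\|_K\ge\tau$. By Lemma 6.1c, $W(K\cap\Omega)\le0.9\,W(K)$.

*Refusal.* After $j\le4b$ queries, a distribution $\rho$ on points of $A$ with one known label, and an average $\bar x$ of points of $A$ with the opposite known label. They satisfy

$$\max_x\rho(x)\le\frac{\exp(dt^{-100})}{|A|},\qquad\|p\|_K\le\frac{\sigma d^{-0.03}}j,$$

where $p=\pm(\bar x-\mathbf E_\rho x)$ has its sign chosen so that $p\cdot v\ge0$ on $\Omega$.

*Pinning.* After at most $4b$ queries, vectors $p_1,\dots,p_b$ of length at most $t$ with $0\le p_i\cdot v\le2^{-3R}$ on $\Omega$. Each $P_Fp_i$ is at distance at least $t^{-36}$ from the span of its predecessors.

**Proof.** We first choose a well spread distribution near the slab $J$ of the crossing. Let $\mu_1$ be the law of $\tilde x=x+\xi$, where the *base point* $x$ is uniform in $J$ and $\xi$ is uniform in a ball of radius $2^{-5R}$. Queries about $\tilde x$ refer to its base point.

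Normalize volume so that the small ball has volume $1$, and put $\lambda=t^{-110}$. Choose an ellipsoid $E$ and a $\|\cdot\|_K$-ball $D$ that maximize

$$\frac{\mu_1(E\cap D)}{(\operatorname{vol}E\cdot\operatorname{vol}D)^\lambda}$$

up to a factor $1+\lambda$. This ratio is at most $\mu_1(E\cap D)^{1-2\lambda}$, because $\mu_1$ has density at most $1$. A pair enclosing the support gives a ratio of $2^{-O(\lambda Rd)}$. Thus $\mu_1(E\cap D)\ge2^{-O(\lambda Rd)}$.

Let $\mu$ be $\mu_1$ conditioned on $E\cap D$, and let $o$ and $r$ be the center and radius of $D$. We record three properties.

(i) *Conditioned on any event of $\mu$-measure at least $e^{-2h}$, each base point has probability at most $\exp(dt^{-100})/|A|$.* This follows from the bound on $\mu_1(E\cap D)$, since $J$ is heavy.

(ii) *In coordinates where $E$ is the ball of radius $\sqrt m$, the difference $y$ of two independent points from $\mu$ satisfies*

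$$\mathbf Ee^{u\cdot y}\le\exp(t^{O(1)}|u|^2),\qquad\Lambda:=\mathbf E\,yy^{\mathsf T}\succeq t^{-O(1)}I.$$

Indeed, every ellipsoid $E_1$ has $\mu(E_1)\le(1+\lambda)(\operatorname{vol}E_1/\operatorname{vol}E)^\lambda$. A cap of $E$ at height $z$ lies in a ball of radius $\sqrt{m-z^2}$, so its measure is at most $2e^{-\lambda z^2/2}$. A slice of $E$ of width $1/50$ lies in an ellipsoid of volume at most $\operatorname{vol}E/50$, so its measure is at most $1-\lambda$.

(iii) *For every $\|\cdot\|_K$-unit vector $u$,*

$$\mu\big(\langle\tilde x-o,u\rangle_K\ge d^{-0.44}r\big)\le e^{-3h}.$$

Indeed, a $\|\cdot\|_K$-ball of radius $r_1$ has measure at most $2(r_1/r)^{\lambda m}$, and $m\ge k$. Apply this to a ball around the cap. It follows that every event of measure at least $e^{-2h}$ has its mean within $2d^{-0.44}r$ of $o$.

Now consider a set of pairs $(\tilde x,\tilde x')$ of $\mu\times\mu$-measure at least $2e^{-2h}$. The learner can try to *force* a pair from this set as follows. It takes the first coordinates whose sections have measure at least $e^{-2h}$, and asks whether they are negative. On receiving a counterexample, it asks whether the corresponding section is positive. A second counterexample gives a pair in the set with $x$ positive and $x'$ negative. If either reply is "correct", forcing *fails*, and an event of measure at least $e^{-2h}$ is known to have a single label.

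The next lemma will let the learner cancel a given vector by forced differences. The purpose is that of the modified perceptron algorithm (Blum et al., 1998), and the product density in its proof is a discrete form of stochastic localization (Eldan, 2013). Integrals refer to the law of $y$. Let

$$\mathcal Z=\Big\{\int yf(y):\ \int|f|\le1,\ \int f^2\le e^h\Big\}.$$

**Lemma 7.2.** For each $z\in\mathcal Z$ there is a probability density $f$ with $\int f^2\le4e^h$ such that the average $\bar y$ of $T$ independent samples from $f$ satisfies $2(z-\bar y)\in\mathcal Z$ with probability at least $1/2$.

**Proof.** Use the coordinates of (ii). The law of $y$ is symmetric. Take a function representing $z$, reflect its negative part, and add a constant. This gives a probability density $f$ with mean $z$ and $\int f^2\le4e^h$.

Draw $y_1,\dots,y_T$ from $f$, and put $\xi_i=100\Lambda^{-1}(z-y_i)$. These vectors are centered and have length at most $t^{O(1)}\sqrt d$. Let $\Sigma$ be their covariance. The tail bound in (ii) and the Cauchy–Schwarz inequality give $\|\Sigma\|\le t^{O(1)}h$. Also

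$$\operatorname{tr}\Sigma\le t^{O(1)}d,\qquad\operatorname{tr}\Sigma^2\le t^{O(1)}hd.$$

Write $e^{|x|^2/2}$ as a Gaussian expectation of a linear exponential and use (ii). For $M\succeq0$ with $\|M\|\le d^{-0.1}$ this gives

$$\int\exp(y^{\mathsf T}My)\le\exp(t^{O(1)}\operatorname{tr}M).\tag{3}$$

Define

$$g(y)=\prod_{i=1}^T\Big(1+\frac{y\cdot\xi_i}T\Big),\qquad\zeta=\int yg(y)-100(z-\bar y).$$

By independence and (3),

$$\mathbf E\int g^2=\int\big(1+y^{\mathsf T}\Sigma y/T^2\big)^T\le\exp(t^{O(1)}d/T)\le e^h/10.$$

The inequality $g(y)<0$ requires $|y\cdot\xi_i|\ge T$ for some $i$. By (ii) this has measure at most $e^{-3h}$. Since $\mathbf Eg(y)=1$, Cauchy–Schwarz gives $\mathbf E\int|g|\le2$.

To bound $\zeta$, put $q=y^{\mathsf T}\Sigma y'/T$. We have $\mathbf E\,g(y)g(y')=(1+q/T)^T$ and $\mathbf E\,g(y)\xi_i=\Sigma y/T$. Expanding the square yields

$$\mathbf E|\zeta|^2=\iint(y\cdot y')\big[(1+q/T)^T-1-q\big]\le\iint|y\cdot y'|\,q^2e^{|q|}.$$

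By (ii) and (3), $q$ has subexponential tails on the scale $t^{O(1)}(\operatorname{tr}\Sigma^2)^{1/2}/T=o(1)$. Therefore

$$\mathbf E|\zeta|^2\le t^{O(1)}\sqrt d\cdot hd/T^2\le d^{-0.1}/10.$$

With probability at least $0.7$ we thus have $\int|g|\le20$, $\int g^2\le e^h$ and $|\zeta|^2\le d^{-0.1}$. In that case the function $(g(y)-y\cdot\Lambda^{-1}\zeta)/50$ shows that $2(z-\bar y)\in\mathcal Z$. □

Unless forcing fails, the learner can obtain such a successful sample with $2T$ queries. At each step, consider the values of the next sample that lower the conditional probability of success by at most $1/(4T)$. They have probability at least $1/(4T)$ under $f$. By Cauchy–Schwarz the corresponding pairs have measure at least $e^{-h}/(64T^2)\ge2e^{-2h}$, so the learner can try to force one. After $T$ steps the conditional probability of success is still positive, and hence equals $1$.

We can now describe the probe. If $r>4\tau$, the pairs at $\|\cdot\|_K$-distance at least $r/2$ have measure at least $1/2$. Force one of them. The difference of its base points is a cut.

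If $r\le4\tau$, first force $b$ pairs $(\tilde x_i,\tilde x'_i)$, with $p_i=x_i-x'_i$, subject to two requirements.

The first requirement is the distance condition in the definition of pinning. Let $F_1$ be the orthogonal complement in $F$ of the earlier vectors $P_Fp_l$. By (1),

$$\operatorname{tr}(P_{F_1}Q_A)\ge k/(2a)-bt\ge dt^{-35}/4.$$

By (i) and Lemma 4.3, less than half of $\mu$ has base points projecting into any one ball of radius $t^{-36}$ in $F_1$. So at least half of all pairs meet the requirement.

The second requirement is that $\tilde x_i-o$ have component at most $d^{-0.44}r$ along $\sum_{l<i}(\tilde x_l-o)$, in the inner product of $K$, and likewise for $\tilde x'_i$. By (iii) this excludes measure at most $2e^{-3h}$. By induction on $i$, the average of the first $i$ points of either kind is then within $r(i^{-1/2}+d^{-0.44})$ of $o$.

Next put $z_0=-d^{-2}\sum_{i\le b}(\tilde x_i-\tilde x'_i)$. The function $y\cdot\Lambda^{-1}z_0$ shows that $z_0\in\mathcal Z$. Apply Lemma 7.2 and force its sample $4R$ times, setting $z_{l+1}=2(z_l-\bar y_l)$. This takes $2b$ more queries and gives

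$$z_0=\sum_{l<4R}2^{-l}\bar y_l+2^{-4R}z_{4R}.$$

Let $v\in\Omega$. Every forced difference has $y\cdot v\ge-2d^52^{-5R}$, and $|z_{4R}|\le2t$ in the norm of the frame. It follows that $\sum_ip_i\cdot v\le2^{-3R}$. All terms are nonnegative, so we have a pinning.

It remains to treat a failure of forcing, say at the $j$-th query. Let $\rho$ be the law of the base point on the event whose label was confirmed. It satisfies the required bound by (i).

Suppose that no pair has been forced yet. Let $\bar x$ be whichever of $x^+,x^-$ has the opposite label. The definition of a crossing gives $p\cdot v_0\le2^{-3R}$. We have a cut if $\|p\|_K\ge\tau$, and a refusal otherwise.

Suppose instead that $i\ge1$ of the first $b$ pairs have been forced, so that $j\le4i\le4b$. Let $\bar x$ be the average of their $i$ base points with the opposite label. By (iii), and since $\tau=t^{O(1)}\sigma/\sqrt d$,

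$$\|p\|_K\le4\tau\big(i^{-1/2}+3d^{-0.44}\big)+2d^62^{-5R}\le\frac{t^{O(1)}\sigma d^{-0.04}}j.$$

This is a refusal, and Lemma 7.1 is proved. □

A refusal says that very many points have the same label. The next lemma shows that, for functionals on which $p$ is small, this leaves few possibilities on the whole block. Put $\theta=\sigma t^{-800}$.

**Lemma 7.3.** Consider a refusal in $A$. Let $P\subseteq\Omega$ be compact and convex, contained in a ball of radius $\sigma$, with $p\cdot v\le\theta$ on $P$. Then $P$ can be divided into $\exp(dt^{-50})$ parts, within each of which

$$(v-v')^{\mathsf T}Q_A(v-v')\le\sigma^2t^{-42}.$$

**Proof.** By symmetry assume that $\rho$ is supported on negative points. Let $v_1$ be the barycenter of $P$. Then $\mathbf E_\rho(-x\cdot v_1)\le p\cdot v_1\le\theta$. So half of $\rho$ lies on points with $-x\cdot v_1\le2\theta$. These points satisfy $x\cdot(v-v_1)\le2\theta$ for every $v\in P$. In other words, their projections onto the span of $P-v_1$ lie in $2\theta(P-v_1)^\circ$.

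Apply Lemma 2.2 in this span, with $z=t^{300}$. Put $\ell=\sigma t^{-22}$, and let $G$ be spanned by the semi-axes of $z\mathcal E$ that are longer than $\ell$.

Some translate of $2\theta z\mathcal E^\circ$ contains the projections of a set of $\rho$-mass $\exp(-O(dt^{-100}))$. This set has at least $\exp(-O(dt^{-100}))|A|$ points. Its projection onto $G$ lies in a ball of radius $2\theta z^2/\ell\le t^{-100}$. Lemma 4.3 gives $\operatorname{tr}(P_GQ_A)=O(dt^{-100})$. Hence $P_GQ_AP_G$ has only $O(dt^{-56})$ eigenvalues above $t^{-44}$.

Cover $P$ by the translates of $z\mathcal E$. Subdivide further so that each part has diameter at most $\ell$ in the eigenspace of those large eigenvalues. This gives at most $\exp(dt^{-50})$ parts. Split a difference within a part into its components in $G^\perp$, in that eigenspace, and in the rest of $G$. By (1), its $Q_A$-seminorm is at most

$$2\ell\sqrt t+\ell\sqrt t+2\sigma t^{-22}\le\sigma t^{-21}.\qquad\square$$

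## 8. Completing a round

**Lemma 8.1.** With $O(B)$ queries the learner can ensure that $\Omega$ is covered by $\exp(O(kR))$ balls of radius at most $2^{-2R}$ in the norm $|\cdot|$.

**Proof.** Initially one ball of radius $d^5$ suffices. We use $O(R)$ stages. Each halves the radius $\sigma$ and multiplies the number of balls by $e^{O(k)}$. Throughout all stages we keep the matrix

$$M=P_Z+4t^{72}\sum p_ip_i^{\mathsf T},$$

where the sum is over all pinned vectors found so far.

A stage starts with $K=\Omega$, so that $\ln W(K)=O(kR)$, and with an empty list of refusals. A refusal obtained with $j$ queries, at a time when $\ln W(K)=\ell$, *expires* and leaves the list as soon as $\ln W(K)\le\ell-jd^{0.02}$.

Let $N=M+\sum Q_A$, summed over the entries of the list. Let $F$ be spanned by the eigenvectors of $N$ with eigenvalues below $1/4$. While $K$ is nonempty, take one of two steps.

I. Suppose that $\dim F\ge k$. Since $N\succeq P_Z$, Lemma 4.4 gives $\sum\pi(A)\operatorname{tr}(P_FQ_A)\ge3k/(4a)$. All traces are $O(dR/a)$, so the blocks with $\operatorname{tr}(P_FQ_A)\ge k/(2a)$ have mass at least $t^{-14}$. Obtain a crossing in one of them by a fresh use of Lemma 5.2, with $v_0=c(K)$ and $\kappa=1$. Apply Lemma 7.1, record a refusal or pinning, and replace $K$ by $K\cap\Omega$.

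II. Suppose that $\dim F<k$. Let $\bar p$ be the sum of the vectors $p$ in the list. *Set aside* $\{v\in K:\bar p\cdot v\le\theta\}$, and replace $K$ by $\{v\in K:\bar p\cdot v\ge\theta\}$. This needs no query.

There are $O(kR)$ cuts in a stage. To count the other outcomes, note that $(I+N_1)^{-1}\succeq\frac45P_F$ whenever $0\preceq N_1\preceq N$.

By the distance condition, a pinning therefore multiplies $\det(I+M)$ by at least $3^b$. After $r$ pinned vectors this determinant is at most $(2+4t^{74}r)^d$. So all stages together produce $O(d\log d)$ pinned vectors, at a cost of $O(d\log d)$ queries. With Lemma 4.4 it follows that

$$v^{\mathsf T}Mv\le2^{-5R}\quad\text{on }\Omega.\tag{4}$$

Now take the entries of the list in order of arrival. Each raises $\ln\det(I+\sum Q_A)$ by at least $\frac45\cdot\frac k{2a}\cdot\frac1{1+t}\ge dt^{-36}/3$. With $r$ entries the total is at most $d\ln(1+rt)$. Hence the list never has more than $t^{40}$ entries.

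Associate with each refusal the interval $(\ell-jd^{0.02},\ell]$. If several of these intervals share a point, their refusals were all in the list when the last one arrived. So the intervals cover a range of length $O(kR)$ at most $t^{40}$ times. The sum of the numbers $j$ over the stage is therefore at most $k$.

Every step II ends the stage or causes an expiry. Indeed, each point of the new $K$ has $p\cdot v\ge\theta t^{-40}$ for some entry. For that entry,

$$\theta t^{-40}\ge2jd^{0.02}\|p\|_{K_1},$$

where $K_1$ is the body at the time of its probe. Lemma 6.1b and subadditivity give

$$W(K)\le t^{40}\max\exp(\ell+3-2jd^{0.02}),$$

with the maximum taken over the list. The entry attaining it expires. Thus the stage ends, having set aside at most $k+1$ sets. Their union contains the final $\Omega$.

Intersect one of these sets with one of the balls of radius $\sigma$. Every entry that was then in the list has $0\le p\cdot v\le\theta$ on the intersection. Apply Lemma 7.3 to each entry and take the common refinement, which has at most $e^k$ parts. By (4), a difference $u$ within a part satisfies

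$$u^{\mathsf T}Nu\le4\cdot2^{-5R}+\sigma^2t^{-2},$$

and hence $|P_{F^\perp}u|\le\sigma/4$. As $\dim F<k$, a further division into $e^{O(k)}$ parts reduces the diameter to $\sigma/2$.

All stages together make $O(kR^2)$ requests. These cost $O(kR^2\cdot tR)=O(d)$ queries. □

**Proof of Theorem 4.2.** An interruption is handled by Lemma 5.1. Otherwise apply Lemma 8.1, and let $\sigma\in[2^{-2R-1},2^{-2R}]$ be the final radius. We next obtain a small cover in the second norm.

Keep a list of points $x$ with $|x\cdot v|\le d\sigma$ on $\Omega$, initially empty. Let $N$ be the matrix, with respect to $|\cdot|'$, of the quadratic form

$$|v|^2+\sum_{x\text{ listed}}(x\cdot v)^2.$$

Let $F$ be spanned by its eigenvectors with eigenvalues below $d^{-4}$.

Suppose that $\dim F\ge d/t$. By Lemma 4.4, the blocks with $\operatorname{tr}(P_FQ'_A)\ge d/(2ta)$ have mass at least $t^{-5}$. By Lemma 4.3 each of them contains a point with $|P_Fx|'\ge1/(6ta)$. A $|\cdot|'$-unit functional in $F$ has $|v|\le d^{-2}$, so it varies by at most $td^{-2}$ on a block. Hence all points of these blocks have $|P_Fx|'\ge1/d$.

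Request a crossing in such a block, taking for $\mathcal A_0$ all blocks and $\kappa=t^5$. Here $v_0=c(K)$, where $K$ is the value of $\Omega$ when this use of Lemma 5.2 began. Put $p=x^+-x^-$.

If $\|p\|_K\ge\tau$, we have a cut. Reset $K$ to $\Omega$ and begin a new use of Lemma 5.2. This happens $O(kR)$ times, for a total cost of $O(kR\cdot t^6R)=O(B)$.

If $\|p\|_K<\tau$, Lemma 6.1b gives $0\le-x^-\cdot v\le p\cdot v\le d\sigma$ on $\Omega$. Add $x^-$ to the list. This multiplies $\det(d^{-4}I+N)$ by at least $d$. The first $r$ listed points multiply it by at most $(1+rd^5)^d$, so there are only $O(d)$ such steps.

Eventually $\dim F<d/t$. Two functionals of $\Omega$ in the same ball of Lemma 8.1 then differ by a vector $u$ with $u^{\mathsf T}Nu\le d^4\sigma^2$. Hence $|P_{F^\perp}u|'\le d^4\sigma$. Subdivide along $F$, using $|v|'\le d^2$. This covers $\Omega$ by

$$\exp(O(kR+dR/t))=\exp(O(B))$$

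balls of radius $d^5\sigma$ in the second norm.

Finally apply Section 6 in the second norm, with $s=d^6\sigma$ and $u=s\sqrt d$. Then $\ln W(\Omega)=O(B)$. Propose the sign of $x\cdot c(\Omega)$, with ties broken arbitrarily, for every $x\in L$ with $\|x\|_\Omega\ge200u$.

By Lemma 6.1c a counterexample multiplies $W(\Omega)$ by at most $0.9$. Repeating this query with the updated $\Omega$, we receive the reply "correct" within $O(B)$ steps. Every point still live then had $\|x\|_\Omega<200u$. By Lemma 6.1b it satisfies

$$|w\cdot x|\le O(Bu)\|w\|_L\le2^{-R}\|w\|_L.$$

This is alternative 3. □

## 9. Summary and open problems

Theorem 1.1 also bounds the number of mistakes in *self-directed* learning, where the learner chooses the order in which it predicts the points (Goldman & Sloan, 1994). Such a learner simulates a partial hypothesis by predicting its points until the first mistake. For halfspaces, Diakonikolas et al. (2023) improved on halving for random point sets and for labeling most of an arbitrary set. Our bound covers all points of any subset of the cube.

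*Table 1.* Bounds for HALFSPACE$_2^d$.

| Model | Complexity |
|---|---|
| Arbitrary equivalence queries, with or without membership queries | $\Theta(d^2)$, previously known |
| Partial hypotheses | $\Theta(d^2/\log d)$ |
| Arbitrary subset and superset queries, or seed queries | $\Theta(d^2/\log d)$ |
| Deterministic self-directed learning | $O(d^2/\log d)$ mistakes |

Three questions remain open. Corollary 3.2 holds for all $n$, but we have proved the matching upper bound only for $n\le2^{d^c}$. We do not know the leading constant in Theorem 1.2. Finally, we do not know whether a subquadratic number of partial hypotheses can be achieved in polynomial time, with hypotheses represented by circuits.
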